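\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\WW}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\par\medskip\noindent{\em Proof of #1.}\ }

\title{Extrapolation from a single arc and sampling\\ on finite metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
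A process on a finite metric graph can be described by its traces on finitely
many lines, or branches, that cover the graph. Dokuchaev approximated such
processes by processes with spectral gaps that are determined by one branch,
assuming that the branches overlap along half-lines and restricting the cycles.
This paper treats arbitrary cycles and bounded overlaps. It gives a necessary
and sufficient combinatorial condition for the density of processes whose gaps
allow recovery, branch by branch, from an arbitrarily short arc. The gaps are
explicit and have density zero. Once semi-infinite edges are attached, every
connected compact graph has a cover satisfying the condition. If no
semi-infinite edge is passed twice, the condition is necessary for any recovery
based on gaps, and the size of our gaps is optimal on the logarithmic scale.
If the condition holds and the observed branch passes no edge twice, processes
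determined by one-sided equidistant samples are dense as well. Measurable
overlaps, affine time changes and filters are treated under additional
assumptions.
\end{abstract}

\section{Introduction}
Metric graphs serve as domains for waves in networks and for evolutions whose
scenarios split and merge. Much of graph signal processing concerns data on the
vertices; see \cite{SN}. For functions on the edges, there are sampling theorems
\cite{Pes} and Logvinenko--Sereda inequalities \cite{EMS}. They use the spectrum
of a differential operator and observations distributed over the graph. Here the
observations come from one place only, and the spectrum is that of the ordinary
Fourier transform along lines running through the graph.

This approach is due to Dokuchaev \cite{D17,D}. By Theorem 1 of \cite{D}, which
is the closest earlier result, a branched process can be approximated by one
that has a spectral gap on each branch and is determined by a half-line of its
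first branch. That theorem requires every overlap to contain a half-line. Its
structural conditions exclude even a loop with a delay
\cite[Examples 4 and 5]{D}. Compact graphs are left there as an open problem,
with the suggestion to attach auxiliary semi-infinite edges.

A small example shows the difficulty with bounded overlaps.
\begin{itemize}
\item Let three signals agree on $(0,1)$. To continue each of them from this
interval, the method of \cite{D} needs a gap containing a half-line. Two of the
three half-lines point the same way, and then the corresponding signals agree
everywhere. Thus no approximation of a general triple is possible.
\end{itemize}

Let us recall what else is available on a single line. By Beurling's gap
theorem, a function is determined by any interval if its spectrum omits a long
system of intervals \cite{Koo,P13}. Such a system can be divided into any finite
number of disjoint long systems, so each branch can have its own. Interlaced
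scales are familiar from Mandelbrojt's decomposition of a smooth function into
two quasianalytic ones \cite{Man}. On a graph, the task is to create all the gaps
at once without breaking the identifications around the cycles. We do this by
showing that the gap constraints become asymptotically orthogonal, whatever the
cycles are.

The outcome is a combinatorial criterion for approximation by processes that are
recoverable branch by branch (Theorems \ref{T1} and \ref{T2}). Apart from
connectivity, the only obstacle is a branch that passes an edge twice in the same
direction: it has to be reached through a half-line. This decides when the
construction proposed in \cite{D} for compact graphs succeeds. Theorem \ref{T3}
covers measurable overlaps for two classes of consistent links. Theorem \ref{T4}
is a sampling theorem that allows bounded overlaps, for an observed branch that
passes no edge twice.

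Section \ref{SD} fixes the model and collects facts about a single line. The
results on extrapolation are stated in Section \ref{SM}, and those on sampling in
Section \ref{SS}. All proofs are in Section \ref{SP}. Section \ref{SC} lists some
open questions.

\section{Definitions and background}\label{SD}
Functions are complex valued, sets are measurable, and intervals have positive
length. We write $|A|$ for Lebesgue measure, $\|f\|$ for the norm in $L_2(\R)$,
and $W$ for the Sobolev space $W_2^1(\R)$. Fourier transforms are denoted by
capital letters: $F(\omega)=\int e^{-i\omega t}f(t)\,dt$. The operator $P_A$
multiplies $F$ by the indicator $\one_A$. A set $G$ is a {\em gap} of $f$ if
$P_Gf=0$.

A pair of sets $(E,G)$ is {\em determining} if zero is the only function in
$L_2(\R)$ that vanishes on $E$ and has the gap $G$. A system of disjoint bounded
intervals $J$ is {\em long} if $\sum_J |J|^2/(1+\dist(0,J)^2)=\infty$. The next
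statements follow from known theorems, and no novelty is claimed for them.

\begin{proposition}\label{P1}
\begin{enumerate}
\item If one of the sets $E,G$ contains a half-line and the other has positive
measure, then $(E,G)$ is determining.
\item If $E$ contains an interval and $G$ contains a long system, then $(E,G)$ is
determining.
\item If $(E,G)$ is determining for one bounded set $E$, then it is determining
for every interval $E$.
\item Under the assumption of (iii),
\begin{equation}\label{size}
\int_1^\infty\left(\frac{|G\cap[-r,r]|}{r}\right)^2\frac{dr}{r}=\infty .
\end{equation}
\end{enumerate}
\end{proposition}

We use the model of \cite{D}, allowing multiple links and links from a branch to
itself.

\begin{definition}\label{D1}
A {\em link} is a quadruple $(d,k,I,h)$, where $d,k\in\{1,\dots,m\}$,
$I\subset\R$, $|I|>0$, and $h$ is a bounded linear operator on $L_2(\R)$. Given
finitely many links, let $\LL$ be the space of {\em processes}
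$x=(x_1,\dots,x_m)\in L_2(\R)^m$ such that $x_k=hx_d$ a.e.\ on $I$ for every link.
For $G=(G_1,\dots,G_m)$, the class $\LL^G$ consists of all $x\in\LL$ such that
$G_d$ is a gap of $x_d$ for every $d$. A subspace of $\LL$ is {\em recoverable
from} $E\subset\R$ if the map $x\mapsto x_1|_E$ is injective on it.
\end{definition}

Whenever the sets $G^\nu_d$ decrease with $\nu=1,2,\dots$, we put
$\U=\bigcup_\nu\LL^{G^\nu}$. This is a linear space. If it is recoverable, then
the observer does not need to know $\nu$.

Let $\M$ be a metric graph with finitely many vertices and edges. Loops and
multiple edges are allowed. An edge is either a bounded interval or a half-line;
in the second case it is called a {\em lead}.

\begin{definition}\label{D2}
A {\em branch} is a continuous map $\gamma:\R\to\M$ with the following property.
A finite nonempty set of {\em vertex times} divides $\R$ into open intervals,
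called {\em passages}, and each passage is mapped bijectively at unit speed onto
an open edge. A {\em cover} is a list of branches $\gamma_1,\dots,\gamma_m$ that
together pass every edge.

A branch is {\em repetitive} if it passes some edge twice in the same direction.
A cover is {\em linked} if its branches can be ordered, starting with $\gamma_1$,
so that each subsequent branch either shares a lead with an earlier one, or is
non-repetitive and shares an edge with an earlier one.
\end{definition}

Given a cover, we identify $x\in L_2(\M)$ with its traces $x_d=x\circ\gamma_d$.
Then $L_2(\M)$ is a space $\LL$ as in Definition \ref{D1}, with a shift or a
reflection for each pair of passages through the same edge. Let $\CC$ consist of
the processes whose traces are continuous and tend to zero at infinity, with the
norm $\sum_d(\|x_d\|+\sup|x_d|)$. Let $\WW\subset\CC$ consist of those whose
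traces are in $W$, with the norm $\sum_d\|x_d\|_W$. For $x\in\WW$, all $X_d$ are
integrable.

\begin{definition}\label{D3}
For a cover, the class $\LL^G$ is recoverable from $E$ {\em branch by branch} if
$(E,G_1)$ is determining and the branches can be ordered, starting with
$\gamma_1$, so that $(I_k,G_k)$ is determining for each subsequent branch
$\gamma_k$. Here $I_k$ is the union of the passages of $\gamma_k$ through edges of
earlier branches.
\end{definition}
This property implies recoverability from $E$. It is the mechanism used in
\cite[Lemma 1]{D}.

\section{Main results}\label{SM}
Fix distinct positive numbers $\omega_1,\dots,\omega_m$ and a sequence
\[
\tfrac12\ge\rho_1\ge\rho_2\ge\cdots,\qquad \rho_n\to0,\qquad
\sum_n\rho_n^2=\infty .
\]
Put $B_n=[2^n,(1+\rho_n)2^n]$. We use gaps of three types:
\[
\begin{array}{ll}
\text{short:}& G_d^\nu=[\omega_d,\omega_d+1/\nu],\\[3pt]
\text{long:}& G_d^\nu=\bigcup\{B_n:\ n\ge\nu,\ n\equiv d \ (\mathrm{mod}\ m)\},\\[3pt]
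\text{one-sided:}& G_1^\nu=(-\infty,-2^\nu].
\end{array}
\]
These sets do not involve the lengths of the edges. An assignment of types to the
branches is {\em admissible} if it obeys two rules. The long type is given only to
non-repetitive branches. The one-sided type is given only to $\gamma_1$, and only
if $\gamma_1$ passes no edge twice and no branch of the long type passes an edge
of $\gamma_1$ in the opposite direction.

\begin{lemma}\label{L1}
For every cover and every admissible assignment, the following holds.
\begin{enumerate}
\item As $\nu\to\infty$,
\begin{equation}\label{dist}
\dist_{L_2(\M)}\bigl(x,\LL^{G^\nu}\bigr)^2
=\frac{1+o(1)}{2\pi}\sum_{d=1}^m\int_{G_d^\nu}|X_d(\omega)|^2\,d\omega ,
\end{equation}
where $o(1)$ is uniform in $x\in L_2(\M)$. In particular, $\U$ is dense in
$L_2(\M)$.
\item The space $\U\cap\WW$ is dense in $\CC$.
\end{enumerate}
\end{lemma}

Up to the factor $1+o(1)$, the right side of (\ref{dist}) is the error of
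filtering $m$ unrelated signals. Asymptotically, therefore, the identifications
imposed by the graph cost nothing.

\begin{theorem}\label{T1}
Let a linked cover of a finite metric graph be given. Assign short gaps to the
repetitive branches and long gaps to the others. Then (\ref{dist}) holds, $\U$ is
dense in $L_2(\M)$, and $\U\cap\WW$ is dense in $\CC$. Moreover:
\begin{enumerate}
\item $\U$ is recoverable from every half-line.
\item If $\gamma_1$ is non-repetitive, then $\U$ is recoverable from every
interval.
\item Suppose that $\gamma_1$ passes no edge twice and that no non-repetitive
branch passes an edge of $\gamma_1$ in the opposite direction. If $\gamma_1$ is
given the one-sided gap instead, then the approximation statements remain true and
$\U$ is recoverable from every set of positive measure.
\end{enumerate}
In each case, the classes $\LL^{G^\nu}$ are recoverable branch by branch.
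\end{theorem}

The hypotheses of (i) and (ii) cannot be weakened, even if arbitrary measurable
gaps are allowed and may depend on the process being approximated.

\begin{theorem}\label{T2}
Let a cover of a finite metric graph and a bounded interval $E$ be given.
\begin{enumerate}
\item The union of all classes $\LL^G$ that are recoverable from $E$ branch by
branch is dense in $L_2(\M)$ if and only if the cover is linked and $\gamma_1$ is
non-repetitive. With a half-line in place of $E$, this union is dense if and only
if the cover is linked.
\item Suppose that each lead is passed only once, all branches being counted.
Then the union of all classes $\LL^G$ that are recoverable from $E$ is dense if
and only if the cover is linked and has no repetitive branch. For every class
recoverable from $E$, each $G_d$ satisfies (\ref{size}).
\end{enumerate}
\end{theorem}

For $\rho_n=(n+3)^{-1/2}$, the long gaps satisfy
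$|G_d^\nu\cap[-r,r]|=O(r(\log r)^{-1/2})$. In the setting of Theorem \ref{T2}(ii),
the exponent $1/2$ cannot be increased, by (\ref{size}).

\begin{example}{\rm
Let $\M_0$ be any connected compact metric graph. Replace each edge by two
opposite arcs and take an Euler circuit. It passes each edge of $\M_0$ once in
each direction. Attaching two leads at its starting vertex gives a cover by one
non-repetitive branch. The restrictions to $\M_0$ of the elements of $\U$ form a
dense subspace of $L_2(\M_0)$ that contains a dense subspace of $C(\M_0)$. Each of
them is determined by its values on any arc. For any other way of covering $\M_0$
by walks extended by their own leads, Theorem \ref{T2}(ii) gives the exact
criterion.}
\end{example}

\begin{example}{\rm
Take one vertex, two leads and a loop of length one. Let $\gamma_1$ go round the
loop once and let $\gamma_2$ skip it. Then $x_1(t)=x_2(t)$ for $t<0$ and
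$x_1(t)=x_2(t-1)$ for $t>1$. This is the delay excluded in \cite{D}, and all parts
of Theorem \ref{T1} apply to it. If the same graph is covered by one branch that
goes round the loop twice in the same direction, then density holds for recovery
from a half-line and fails for recovery from a bounded interval.}
\end{example}

\begin{remark}{\rm
A process $x$ from a recoverable class $\LL^G\subset L_2(\M)$ can be computed by
the standard method of alternating projections \cite{You}. Let $\Pi$ be the
orthogonal projection onto $\LL^G$, let $A=\gamma_1(E)$, and put $u_0=0$,
$u_{j+1}=\Pi(\one_Ax+\one_{\M\setminus A}u_j)$. Then
$x-u_j=(\Pi\one_{\M\setminus A})^jx\to0$ by von Neumann's theorem. We make no
claim of stability with respect to noise.}
\end{remark}

We now return to Definition \ref{D1}, where an overlap may have empty interior. A
link is {\em affine} if $hf=a\,f\circ\varphi$, where $a\ne0$ is a constant and
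$\varphi$ is an affine bijection of $\R$. Its {\em reverse} is
$(k,d,\varphi(I),h^{-1})$. Following $(d,k,I,h)$ by $(k,l,I_1,h_1)$ gives
$(d,l,I_1\cap\varphi_1^{-1}(I),h_1h)$. A {\em chain} is a quadruple obtained in
this way from finitely many links and reverses; we include the empty chains
$(d,d,\R,\Id)$. A set is {\em tame} if it differs by a set of finite measure from
a finite, possibly empty, union of bounded or unbounded intervals.

\begin{condition}\label{CA}
All links are affine and their sets are tame. The undirected graph that they
define on $\{1,\dots,m\}$ is connected. Every chain $(d,d,I,h)$ with $|I|>0$ has
$h=\Id$.
\end{condition}
The last requirement says that no branch is glued to itself. It allows arbitrary
delays, reflections and dilations around a cycle, unless a set of positive measure
is carried all the way round it.

\begin{condition}\label{CB}
There are nonzero functions $H_1\equiv1,H_2,\dots,H_m\in L_\infty(\R)$ such that,
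for each link $(d,k,I,h)$, the operator $h$ is a Fourier multiplier whose symbol
$H$ satisfies $HH_d=H_k$. Every index is reached from $1$ by a directed path of
links $(d,k,I,h)$, for each of which $I$ contains a half-line or
$1/H_k\in L_\infty(\R)$.
\end{condition}

\begin{theorem}\label{T3}
\begin{enumerate}
\item Let Condition \ref{CA} hold, and let $\mathcal E$ be a countable family of
sets of positive measure. There are decreasing gaps $G^\nu$ such that $\U$ is
dense in $\LL$ and is recoverable from every interval and from every
$E\in\mathcal E$.
\item Let Condition \ref{CB} hold. There are decreasing gaps $G^\nu$ such that
$\U$ is dense in $\LL$ and is recoverable from every set of positive measure. If
all $X_d$ are integrable, the approximation also holds in the $L_1$ norm of the
Fourier transforms, and hence uniformly.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
With $H_d\equiv1$, part (ii) covers identity links on arbitrary sets of positive
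measure. It also covers the filters in \cite[Theorem 1]{D}, provided that they are
consistent around cycles, as the construction there requires. In both cases the
observed half-line is replaced by any set of positive measure, with no assumption
on the spectrum of the given process. Some consistency is indispensable: the
relations $x_2=x_1(\cdot+1)$, $x_3=x_2$, $x_3=x_1$ on $(0,\infty)$ force $x_1$ to
vanish there, so a nonzero $x_1$ has no gap of positive measure.}
\end{remark}

\section{Applications: sampling with bounded overlaps}\label{SS}
The sampling theorem of \cite{D} keeps $x_1$ band-limited. This is incompatible
with long gaps. Indeed, if $x_1$ is band-limited and a branch $\gamma_k$ with a
long gap shares an edge with $\gamma_1$, then $x_k$ is a shifted or reflected copy
of $x_1$, by Proposition \ref{P1}(ii). We therefore add to the band a thin
unbounded set that causes no aliasing.

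\begin{lemma}\label{L2}
Let $r,\Omega>0$, $0<\tau<\pi/\Omega$ and $\kappa=2\pi/\tau$. There is a set
$\Sigma\supset[-\Omega,\Omega]$ with $|\Sigma|<\kappa$ whose translates by
$\kappa\Z$ are disjoint, and a compact linear operator $K:W\to L_2(\R)$, such that
for all $u\in W$
\[
P_\Sigma Ku=Ku,\qquad Ku=u\ \text{ on }[-r,r].
\]
\end{lemma}
Since $|\Sigma|<\infty$, the function $Ku$ is continuous, tends to zero at
infinity, and satisfies $\sup|Ku|\le C\|u\|_W$.

\begin{theorem}\label{T4}
Let a cover be linked, and let $\gamma_1$ pass no edge twice. For any $\Omega>0$
and $\tau\in(0,\pi/\Omega)$, there are decreasing gaps $G^\nu$ with the following
properties.
\begin{enumerate}
\item For $x\in\U$, the trace $x_1$ is continuous. For every $s\in\Z$, the samples
$\{x_1(\tau k)\}_{k\le s}$ determine $x$ within $\U$.
\item Every $x\in\CC$ such that $X_1$ vanishes outside $[-\Omega,\Omega]$ is a
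limit in $\CC$ of elements of $\U\cap\CC$.
\end{enumerate}
In addition, the processes with band-limited first trace are dense in $\CC$.
\end{theorem}

Thus, on such a cover, every $x\in\CC$ is approximated by processes determined by
one-sided equidistant samples of one branch. The step $\tau$ depends on $x$ and on
the accuracy. If $x_1$ is band-limited, any rate above its Nyquist rate suffices,
whatever the rest of the graph is.

\section{Proofs}\label{SP}
Constants denoted by $C$ do not depend on $\nu$ or on the functions being
estimated.

\pf{Proposition \ref{P1}}
Statement (i) is the boundary uniqueness theorem for the Hardy space
\cite[Chapter 11]{Du}. Beurling's theorem \cite[Section 4.1]{P13} says that a
finite measure is zero if it has no mass on a long system and its Fourier
transform vanishes on an interval. To get (ii), apply it to the Fourier transforms
of the convolutions of $f$ with a smooth compactly supported approximate identity.

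For (iii), we use Poltoratski's alternative \cite[Theorem 4]{P19} in the following
form. Let $\mu$ be a finite positive measure with bounded density. If the
functions $\omega\mapsto e^{i\omega t}$, $0\le t\le a$, are incomplete in
$L_2(\mu)$ for one $a>0$, then they are incomplete for all $a>0$. Take
$d\mu=\one_{\R\setminus G}(1+\omega^2)^{-1}d\omega$. The map
$f\mapsto(1+\omega^2)F$ identifies the functions in $W$ having the gap $G$ with
$L_2(\mu)$, and $2\pi f(t)=\int e^{i\omega t}(1+\omega^2)F\,d\mu$. So
incompleteness means that a nonzero $f\in W$ with this gap vanishes on $[0,a]$. If
$(J,G)$ is not determining for some interval $J$, then smoothing and translation
give such a function for some $a>0$. Hence one exists for every $a$, and $(E,G)$
is not determining for any bounded $E$.

For (iv), suppose that the integral converges. Then
$\varepsilon_k=2^{-k}|G\cap[-2^k,2^k]|$ is square summable. Let $Z$ be the set of
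integers $n$ with $|G\cap[n,n+1/5]|>1/10$. At most $10\cdot2^k\varepsilon_k$ of
them lie in $(-2^k,2^k)$. Fix $\delta>0$ and consider disjoint bounded intervals
$J$ with $\#(Z\cap J)\ge\delta|J|$. Group them by the least $k\ge0$ such that
$J\subset(-2^k,2^k)$. The total length in group $k$ is at most
$10\cdot2^k\varepsilon_k/\delta$. For large $k$, these intervals are therefore at
distance at least $2^{k-2}$ from zero, and they contribute $O(\varepsilon_k^2)$ to
the sum defining a long system. So no such system is long; that is, $Z$ has upper
Beurling--Malliavin density zero. By the Beurling--Malliavin theorem
\cite{BM,Koo}, $\{e^{int}\}_{n\in Z}$ is then incomplete in $L_2$ of every
interval. Choose a nonzero $\psi\in L_2(\R)$ supported in $[-1/4,1/4]$ with
$\Psi|_Z=0$.

Let $0<\theta<1/10$. For $n\in Z$, put $\lambda_n(\theta)=n$. For $n\notin Z$, let
$\lambda_n(\theta)$ be the least $\lambda>n$ with
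$|[n,\lambda]\setminus G|=\theta$. In the second case, $\lambda_n$ is injective
and carries Lebesgue measure to Lebesgue measure on a subset of
$[n,n+1/5]\setminus G$. Since $|\lambda_n-n|\le1/5$, the estimate in Kadec's
theorem \cite[Chapter 1]{Y} shows that the operator
$e^{int}\mapsto e^{i\lambda_n(\theta)t}$ on $L_2(-\pi,\pi)$ differs from $\Id$ by
at most $1-\cos(\pi/5)+\sin(\pi/5)<1$. Inverting it by the Neumann series, we get
\[
\one_{[1,2]}(t)=\sum_nc_n(\theta)e^{i\lambda_n(\theta)t}
\quad\text{in }L_2(-\pi,\pi),
\]
with coefficients that are measurable in $\theta$ and uniformly bounded in
$\ell_2$. Convolution with $\psi$ gives
\[
(\one_{[1,2]}*\psi)(t)=\sum_{n\notin Z}c_n(\theta)\Psi(\lambda_n(\theta))
e^{i\lambda_n(\theta)t},\qquad |t|<5/2 .
\]
By Bessel's inequality for Riesz bases, the new coefficients are uniformly bounded
in $\ell_1$. Put $F(\lambda_n(\theta))=c_n(\theta)\Psi(\lambda_n(\theta))$ for
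$n\notin Z$, and $F=0$ elsewhere. Then $F\in L_1\cap L_2$ and $F=0$ a.e.\ on $G$.
Integration in $\theta$ yields $20\pi f=\one_{[1,2]}*\psi$ on $(-5/2,5/2)$. This
convolution is nonzero and is supported in $[3/4,9/4]$. Thus $f\ne0$ has the gap
$G$ and vanishes on an interval, contrary to (iii). $\Box$

\pf{Lemma \ref{L1}}
We omit the index $\nu$ and assume that $\nu$ is large. For every interval $J$,
\begin{equation}\label{HS}
\|P_A\one_JP_B\|^2\le\frac1{\pi^2}\int_A\int_B
\frac{d\xi\,d\omega}{(\omega-\xi)^2}.
\end{equation}
For bounded $J$ this is a Hilbert--Schmidt bound, because multiplication by
$\one_J$ acts on Fourier transforms by a kernel of modulus at most
$1/(\pi|\omega-\xi|)$. For unbounded $J$ it follows by a strong limit.

Put $R_dx=x\circ\gamma_d$. The adjoint operator is
$(R_d^*f)(p)=\sum_{\gamma_d(t)=p}f(t)$. Hence $R_kR_d^*$ is a finite sum
\begin{equation}\label{terms}
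R_kR_d^*=\sum\one_JU,\qquad (Uf)(t)=f(\sigma t+c).
\end{equation}
There is one term for each passage $J$ of $\gamma_k$ and each passage of
$\gamma_d$ through the same edge. Here $\sigma=1$ if their directions agree, and
$\sigma=-1$ otherwise. For $k=d$, the terms pairing a passage with itself add up
to $\Id$. We claim that every other term, for all $k$ and $d$, satisfies
\begin{equation}\label{small}
\|P_{G_k}\one_JUP_{G_d}\|=\|P_{G_k}\one_JP_{\sigma G_d}\|\to0
\qquad(\nu\to\infty).
\end{equation}

{\em Both gaps are long.} If $k\ne d$, then the bands $B_n\subset G_k$ and
$B_j\subset G_d$ have $n\ne j$. If $k=d$, then $\sigma=-1$, since the branch is
non-repetitive. In either case $\dist(B_n,\sigma B_j)\ge2^{\max(n,j)}/4$. By
(\ref{HS}),
\[
\|P_{B_n}\one_JP_{\sigma B_j}\|\le\frac4\pi\,\rho_\nu\,2^{-|n-j|/2}.
\]
The blocks with a fixed value of $n-j$ have orthogonal domains and orthogonal
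ranges. Summing over $n-j$ bounds the norm in (\ref{small}) by $C\rho_\nu$.

{\em One gap is long and the other is one-sided.} Admissibility gives $\sigma=1$.
Divide the half-line into the intervals $[-2^{j+1},-2^j]$, $j\ge\nu$. The blocks
now have norms at most $C\rho_\nu^{1/2}2^{-|n-j|/2}$, and the same summation
applies.

{\em At least one gap is short.} Unless $k=d$ and $\sigma=1$, the distance between
$G_k$ and $\sigma G_d$ is bounded below, and the integral in (\ref{HS}) is
$O(1/\nu)$. If $k=d$ and $\sigma=1$, then $J$ is bounded, because a branch has
just one incoming and one outgoing passage along leads. The Hilbert--Schmidt bound
then gives $\|\one_JP_{G_d}\|^2\le|J|/(2\pi\nu)$.

If both gaps are one-sided, then $k=d=1$, and there are no other terms, since
$\gamma_1$ passes no edge twice. This proves (\ref{small}).

Define $S:L_2(\M)\to\bigoplus_dP_{G_d}L_2(\R)$ by $Sx=(P_{G_d}x_d)_d$. Its kernel
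is $\LL^G$. By (\ref{small}), $\|SS^*-\Id\|\to0$. The orthogonal projection onto
$(\ker S)^\perp$ is therefore $S^*(SS^*)^{-1}S$, and
\[
\dist(x,\LL^G)^2=\langle(SS^*)^{-1}Sx,Sx\rangle=(1+o(1))\|Sx\|^2 .
\]
This is (\ref{dist}). Since the gaps decrease to null sets, $Sx\to0$, and (i)
follows.

For (ii), note first that $\WW$ is dense in $\CC$. Indeed, on each edge we can
approximate $x\in\CC$, uniformly and in $L_2$, by a Lipschitz function with
bounded support and the same limits at the ends of the edge. All traces then
remain continuous. So it suffices to approximate $x\in\WW$.

Let $\mathcal H$ be the space of tuples $f=(f_d)$ with $f_d\in P_{G_d}W$, normed by
$(\sum_d\|f_d'\|^2)^{1/2}$. The gaps stay away from zero, so this norm is
equivalent to that of $W^m$, uniformly in $\nu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sup}
\sup|f_d|\le\Bigl(\frac1{2\pi}\int_{G_d}\omega^{-2}d\omega\Bigr)^{1/2}\|f_d'\|
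=o(1)\|f_d'\| .
\end{equation}
For the vertex times $t_i$ of $\gamma_d$, fix functions $\beta_{di}\in W$ with
$\beta_{di}(t_j)=\delta_{ij}$. Put
\[
g_d=f_d-\sum_if_d(t_i)\beta_{di},\qquad Vf=\sum_dR_d^*g_d .
\]
The function $g_d$ vanishes at the vertex times. Hence each term $\one_JUg_d$
from (\ref{terms}) belongs to $W$ and has the derivative $\sigma\one_JUg_d'$. It
follows that the operators $V:\mathcal H\to\WW$ are uniformly bounded. By
(\ref{sup}), $\|g_d'-f_d'\|=o(1)\|f_d'\|$. Applying (\ref{small}) to $f_d'$, we
obtain $\|SV-\Id\|_{\mathcal H\to\mathcal H}\to0$. Consequently,
\[
x-V(SV)^{-1}Sx\in\LL^G\cap\WW .
\]
These processes converge to $x$ in $\WW$, because $\|Sx\|_{\mathcal H}\to0$. They
therefore converge in $\CC$. $\Box$

\pf{Theorem \ref{T1}}
The assignments are admissible, so Lemma \ref{L1} gives the approximation
statements. As $\rho_n$ is monotone, $\sum\rho_n^2$ diverges over each residue
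class modulo $m$. Each long gap thus contains a long system. By Proposition
\ref{P1}(i) and (ii), the pair $(E,G_1^\nu)$ is determining for the observation
sets $E$ named in each of the three cases.

Order the branches as in Definition \ref{D2}. If $\gamma_k$ shares a lead with an
earlier branch, then $I_k$ contains a half-line, and $|G_k^\nu|>0$. Otherwise
$I_k$ contains an interval and $G_k^\nu$ is long. In both cases $(I_k,G_k^\nu)$ is
determining. So each class $\LL^{G^\nu}$ is recoverable branch by branch. The
classes increase, and hence their union is recoverable. $\Box$

\pf{Theorem \ref{T2}}
Sufficiency follows from Theorem \ref{T1}. For necessity we use the following
fact.
\begin{quote}
$(*)$ If $\gamma_d$ is repetitive and $(A,G_d)$ is determining for some bounded
set $A$, then $x_d=0$ for all $x\in\LL^G$.
\end{quote}
Indeed, $x_d-x_d(\cdot+c)$ vanishes on a passage for some $c\ne0$, and it has the
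gap $G_d$. By Proposition \ref{P1}(iii) it is zero. Thus $x_d$ is a periodic
function in $L_2(\R)$, so $x_d=0$.

The processes with all traces nonzero form a nonempty open set. Therefore, if a
union of classes is dense, one of these classes contains such a process $x$.

In (i), take the order given by Definition \ref{D3} for this class. Each $I_k$ is
nonempty, since $x_k\ne0$. If $I_k$ is unbounded, then $\gamma_k$ shares a lead
with an earlier branch. If it is bounded, then $\gamma_k$ is non-repetitive by
$(*)$. So the cover is linked. When $E$ is bounded, $(*)$ also shows that
$\gamma_1$ is non-repetitive.

In (ii), let $\LL^G$ be any class recoverable from $E$. Choose $[-r,r]$ containing
$E$ and all vertex times. Suppose that $f$ has the gap $G_d$ and vanishes on
$[-r,r]$. Since each lead is passed only once, the $d$th trace of $R_d^*f$ is $f$
and its other traces are zero. This process lies in $\LL^G$, and its first trace
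vanishes on $E$. Hence $f=0$. Thus $([-r,r],G_d)$ is determining for every $d$,
and Proposition \ref{P1}(iv) gives (\ref{size}).

Suppose now that this class contains a process $x$ with all traces nonzero. By
$(*)$, no branch is repetitive. Let $\M'$ be the union of the branches that can be
reached from $\gamma_1$ through successive shared edges. Each trace of
$\one_{\M\setminus\M'}x$ is either zero or the corresponding trace of $x$. This
process therefore belongs to $\LL^G$. Its first trace is zero, so it vanishes.
Hence every branch can be reached, and the cover is linked. $\Box$

\pf{Theorem \ref{T3}}
(i) We first extend a function from branch $d$ to a process. If two chains
$(d,k,A,h)$ and $(d,k,A_1,h_1)$ have $|A\cap A_1|>0$, then $h=h_1$: apply Condition
\ref{CA} to the first chain followed by the reverse of the second. There are
countably many chains. So we may define $T_{kd}f=hf$ a.e.\ on $A$ for each chain
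$(d,k,A,h)$, and $T_{kd}f=0$ outside the union $A_{kd}$ of their sets. In
particular, $T_{dd}=\Id$.

If a chain with a set of positive measure visits an index twice, the operator of
the intervening closed chain is $\Id$. Deleting that part preserves the operator
and can only enlarge the set. Hence finitely many chains suffice. Tame sets form
an algebra invariant under affine bijections. Thus $T_{kd}$ is a finite sum of
operators $\one_Ah$, with $A$ tame and $h$ affine.

Consider a link $(k,l,I,h)$ with the time change $\varphi$. Appending this link or
its reverse to a chain shows that, for $t\in I$, we have $t\in A_{ld}$ exactly
when $\varphi(t)\in A_{kd}$. It also shows that $T_{ld}f=hT_{kd}f$ a.e.\ on $I$.
Therefore $(T_{kd}f)_k\in\LL$.

Put $Q_N=\Id-P_{[-N,N]}$. We claim that each $T=T_{kd}$ satisfies
\begin{equation}\label{reg}
\|P_{[-r,r]}TQ_N\|+\|Q_NTP_{[-r,r]}\|\to0\quad(N\to\infty)
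\qquad\text{for every }r>0 .
\end{equation}
This is clear for affine $h$. For the indicator of an interval it follows from
(\ref{HS}). For $\one_A$ with $|A|<\infty$ it holds because $\one_AP_{[-r,r]}$ is
compact. The property is preserved by linear combinations. It is also preserved by
products: insert $\Id=P_{[-s,s]}+Q_s$ between the factors, and let first $N$ and
then $s$ tend to infinity. This proves the claim.

Add to $\mathcal E$ all intervals with rational endpoints and the sets of all links
and reverses. List the resulting family as $E_1,E_2,\dots$, and take a dense
sequence $u_1,u_2,\dots$ in $L_2(\R)$. A pair $(E,G)$ is determining exactly when
$L_2(E)+P_GL_2(\R)$ is dense in $L_2(\R)$. Starting from any $b_0>0$, choose bands
$D_n=[a_n,b_n]$ inductively. First take $a_n>b_{n-1}+1$ so large that the sum in
(\ref{reg}), with $r=b_{n-1}$ and $N=a_n$, is at most $2^{-n}$ for all $T_{kd}$.
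Then take $b_n>a_n$ so large that
\begin{equation}\label{blocks}
\dist\bigl(u_j,\ L_2(E_i)+P_{D_n}L_2(\R)\bigr)<1/n,\qquad i,j\le n .
\end{equation}
This is possible because the pairs $(E_i,[a_n,\infty))$ are determining.

Let $G_d^\nu$ be the union of the $D_n$ with $n\ge\nu$ and $n\equiv d$ modulo $m$.
By (\ref{blocks}), all pairs $(E_i,G_d^\nu)$ are determining. As the links connect
all indices, $\U$ is recoverable from each $E_i$. For $k\ne d$, grouping the pairs
of bands by their larger index gives
\[
\|P_{G_k^\nu}T_{kd}P_{G_d^\nu}\|\le\sum_{n>\nu}2^{-n}=2^{-\nu}.
\]
Put $Sx=(P_{G_d^\nu}x_d)_d$, and $Vf=(\sum_dT_{kd}f_d)_k$ for
$f\in\bigoplus_dP_{G_d^\nu}L_2(\R)$. The operators $V$ are uniformly bounded, and
$\|SV-\Id\|\to0$. For $x\in\LL$, the processes $x-V(SV)^{-1}Sx$ belong to
$\LL^{G^\nu}$ and converge to $x$.

(ii) If $1/H_k\notin L_\infty$, choose a bounded set of positive measure on which
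$1/H_k$ is bounded. These sets can be taken pairwise disjoint. Inside each of them
choose sets $G_k^\nu$ of positive measure decreasing to a null set. Take $b_0$ so
large that all of them lie in $(-b_0,b_0)$. For the remaining $k\ge2$, form
$G_k^\nu$ from bands $D_n$ as above, with $a_n>b_{n-1}+1$ and with (\ref{blocks})
for the sets of the links. Finally, put $G_1^\nu=(-\infty,-b_0-\nu)$.

The gaps are pairwise disjoint, so we can use the correction from
\cite[Lemma 2]{D}, in the form
\[
X_d^\nu=X_d-H_d\sum_{k=1}^m\one_{G_k^\nu}X_k/H_k .
\]
The subtracted tuple satisfies every link on the whole line, and $X_d^\nu=0$ on
$G_d^\nu$. Thus $x^\nu\in\LL^{G^\nu}$. By dominated convergence, $X_d^\nu\to X_d$
in $L_2$, and also in $L_1$ if all $X_k$ are integrable. The pair $(E,G_1^\nu)$ is
determining whenever $|E|>0$. For each link $(d,k,I,h)$ on the paths in Condition
\ref{CB}, the pair $(I,G_k^\nu)$ is determining, by Proposition \ref{P1}(i) or by
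(\ref{blocks}). Hence $\U$ is recoverable from $E$. $\Box$

\medskip
The next proof combines periodic nonuniform expansions \cite{Koh} with the Taylor
series argument of Duffin and Eachus \cite{DE}. Spectra made of shrinking intervals
near a lattice appear in Kargaev's example \cite{Kar}.

\pf{Lemma \ref{L2}}
Take an integer $q\ge(2r+1)/\tau$ and distinct points
$\theta_j\in(\Omega,\kappa-\Omega)$, $|j|\le q$. The numbers $e^{-i\theta_j\tau}$
are distinct. Solving a Vandermonde system, we find $\alpha_j$ such that
$\sum_j\alpha_je^{-i\theta_jl\tau}=\delta_{l0}$ for $|l|\le q$.

Write $W_r=W_2^1(-r,r)$. Let $u\mapsto\tilde u$ be a bounded linear extension from
$W_r$ to functions in $W$ supported in $[-r-1,r+1]$. The functions
\[
v_j(t)=\alpha_j\sum_{l\in\Z}e^{-i\theta_j(t+l\tau)}\tilde u(t+l\tau)
\]
are $\tau$-periodic. On $[-r,r]$ only the terms with $|l|\le q$ contribute, so
$\sum_je^{i\theta_jt}v_j(t)=u(t)$ there. Expanding $v_j$ in Fourier series gives
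\[
u(t)=\sum_{j,n}c_{jn}e^{i(\theta_j+\kappa n)t}\quad(|t|\le r),\qquad
\|c\|_*^2:=\sum_{j,n}(1+|n|)^2|c_{jn}|^2\le C\|u\|_{W_r}^2 .
\]
Conversely, any series of this form has norm at most $C\|c\|_*$ in $W_r$.

Let $\delta\in(0,1)$ be so small that the intervals $(\theta_j,\theta_j+\delta)$
are disjoint and lie in $(\Omega,\kappa-\Omega)$. Since
$\sum_{n\in\Z}(1+|n|)^{-3/2}<5$, there are disjoint intervals
$O_n\subset(0,\delta)$ of lengths $\delta(1+|n|)^{-3/2}/5$. Put
\[
\Sigma=[-\Omega,\Omega]\cup\bigcup_{j,n}(\theta_j+\kappa n+O_n).
\]
These pieces are disjoint modulo $\kappa$, and their total length is less than
$\kappa$. Define
\[
K_0u(t)=\sum_{j,n}c_{jn}e^{i(\theta_j+\kappa n)t}\phi_n(t),\qquad
\phi_n(t)=\frac1{|O_n|}\int_{O_n}e^{i\omega t}d\omega .
\]
The spectrum of $K_0u$ lies in $\Sigma$, and
$\|K_0u\|^2=10\pi\delta^{-1}\sum(1+|n|)^{3/2}|c_{jn}|^2$. As $3/2<2$, the operator
$K_0:W_r\to L_2(\R)$ is compact.

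We have $\phi_n(t)=1+\sum_{p\ge1}\mu_{np}(it)^p/p!$ with $|\mu_{np}|\le\delta^p$.
Collecting the terms with the same $p$ gives
\[
\|K_0u-u\|_{W_r}\le C\sum_{p\ge1}\frac{\delta^p(r^p+pr^{p-1})}{p!}\,\|c\|_*
\le C\delta\|u\|_{W_r},
\]
with constants independent of $\delta$. For small $\delta$, the operator
$A:u\mapsto(K_0u)|_{(-r,r)}$ is thus invertible on $W_r$. The operator
$Ku=K_0A^{-1}(u|_{(-r,r)})$ has the required properties. $\Box$

\pf{Theorem \ref{T4}}
Choose $r$ so that $(-r,r)$ contains the vertex times of $\gamma_1$, and take
$\Sigma$ and $K$ from Lemma \ref{L2}. Put $G_1^\nu=\R\setminus\Sigma$. For $d\ge2$,
use a short gap with $\omega_d<\Omega$ if $\gamma_d$ is repetitive or shares a lead
with $\gamma_1$. Use a long gap otherwise.

(i) Let $x\in\U$. Since $|\Sigma|<\infty$, the transform $X_1$ is integrable and
$x_1$ is continuous. By the properties of $\Sigma$, the periodization
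$Y=\sum_lX_1(\cdot+\kappa l)$ belongs to $L_2(0,\kappa)$ and vanishes on a set of
positive measure. Moreover,
$2\pi x_1(\tau k)=\int_0^\kappa Y(\omega)e^{i\omega\tau k}d\omega$. If these
numbers vanish for $k\le s$, then $Y=0$ by boundary uniqueness in the Hardy space
of the disc. The translates of $\Sigma$ are disjoint, so $x_1=0$. By Proposition
\ref{P1}(i), the traces on the branches sharing a lead with $\gamma_1$ vanish. The
remaining traces vanish as in the proof of Theorem \ref{T1}.

(ii) We may assume that $x\in\WW$. Indeed, $x_1\in W$ already, and the edgewise
approximation in the proof of Lemma \ref{L1} need only be made on the edges not
passed by $\gamma_1$. Take $\mathcal H$, $S$ and $V$ from that proof, using only
the indices $d\ge2$. As before, $V$ is uniformly bounded and $\|SV-\Id\|\to0$. With
$Q=\Id-P_{[-\Omega,\Omega]}$, define
\[
\Phi z=z+R_1^*(K-\Id)Qz_1,\qquad z\in\WW .
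\]
The function $(K-\Id)Qz_1$ is continuous and vanishes on $[-r,r]$. Hence
$\Phi:\WW\to\CC$ is bounded, and it changes $z$ only on the leads of $\gamma_1$.
Since $R_1R_1^*=\Id$, the first trace of $\Phi z$ is
$P_{[-\Omega,\Omega]}z_1+KQz_1$, whose spectrum lies in $\Sigma$.

The $k$th component of $S\Phi z-Sz$ is $P_{G_k^\nu}R_kR_1^*(K-\Id)Qz_1$. It is zero
unless $\gamma_k$ shares a lead with $\gamma_1$, and in that case $G_k^\nu$ is
short. Then $P_{G_k^\nu}\to0$ strongly, and compactness of $K$ gives
$\|P_{G_k^\nu}R_kR_1^*K\|_{W\to L_2}\to0$. Also $\|P_{G_k^\nu}R_kR_1^*Q\|\to0$ by
(\ref{HS}) and (\ref{terms}), because $0<\omega_k<\Omega$. For functions with
spectrum in a short gap, $\|f'\|\le C\|f\|$. It follows that
$\|S\Phi-S\|_{\WW\to\mathcal H}\to0$, and so $\|S\Phi V-\Id\|\to0$. For large
$\nu$, put
\[
x^\nu=x-\Phi V(S\Phi V)^{-1}Sx .
\]
Then $Sx^\nu=0$ and the spectrum of $x_1^\nu$ lies in $\Sigma$, so
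$x^\nu\in\LL^{G^\nu}\cap\CC$. As $\|Sx\|_{\mathcal H}\to0$, we have $x^\nu\to x$ in
$\CC$.

For the last statement, it is enough to approximate an arbitrary $x\in\WW$. There
are band-limited functions $y_j\to x_1$ in $W$ that agree with $x_1$ at the vertex
times of $\gamma_1$. To obtain them, truncate $X_1$ and correct these finitely many
values by small multiples of fixed band-limited interpolating functions. The
processes $x+R_1^*(y_j-x_1)$ have first traces $y_j$ and converge to $x$ in $\WW$.
$\Box$

\section{Conclusions and open questions}\label{SC}
For covers of finite metric graphs, approximation by processes that are
recoverable branch by branch depends only on which edges the branches pass, and in
which directions. Cycles and edge lengths impose no further restriction. For
compact graphs with separate auxiliary leads, the same criterion governs every
class defined by spectral gaps, and (\ref{size}) limits how thin the gaps can be.

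Several questions remain. When leads are shared, Theorem \ref{T2} does not exclude
dense families that are recoverable, but not branch by branch. We do not know
whether tameness can be dropped from Condition \ref{CA}. It would also be useful
to have error bounds for noisy observations under a priori smoothness assumptions.

\end{document}
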